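\documentclass[times,sort&compress,3p]{elsarticle}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathtools,dsfont,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Sd}{\mathcal{S}_d}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\rd}{{\rm d}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\e}{\varepsilon}
\newcommand{\leqdef}{\vcentcolon=}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\MISE}{MISE}
\allowdisplaybreaks

\begin{document}

\begin{frontmatter}

\title{The zero problem for Dirichlet kernel smoothers:\\ sharp risk bounds for zero replacement and a minimax remedy}
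\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dirichlet kernels are used for compositional data with zeros, but their theory assumes a density on the simplex, and in practice a constant $\e$ is first added to every part. We determine the effect of this step on the Dirichlet kernel estimator, with bandwidth $b$, of a conditional probability (or the mean of a $[0,1]$-valued response) on the $d$-dimensional simplex. The estimator is consistent for every distribution if and only if $b\to0$, $nb^{d/2}\to\infty$ and $\e=\OO(b^{1/2})$. For arbitrary designs and targets that are $\beta$-H\"older in the Hellinger distance, $\beta\le1$, we find the worst-case risk up to constants whenever $\e=\OO(b)$. If $d\ge2$, the squared bias is multiplied by $(\log\log^*(b/\e))^{\beta}$ as $\e/b\to0$, where $\log^*$ is the iterated logarithm. The minimax rate then requires $\e\asymp b$, and there is no uniform rate at $\e=0$. In a second model, where the design is regular and the target is smooth on each face but may jump between faces, the minimax rate requires $\e$ to be exponentially small in $1/b$. We resolve the conflict by keeping the zeros and adding $b$ to the positive parts. With a data-driven bandwidth, this estimator is minimax in both models. In the second, its risk is $\OO((q/n)^{4/(k+4)})$ for data on $q$ faces of dimension at most $k$, whatever the number of parts. In the first, the logistic-normal kernel loses a power of $\log n$ for every deterministic replacement value and bandwidth matrix.
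\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

A composition is a vector of proportions that sum to one. In many applications, most of these proportions are zero. \citet{AL85} proposed two kernels for compositions, the Dirichlet and the logistic-normal, and advised the first when the data may be sparse. \citet{OT22} developed the asymptotic theory of the Dirichlet kernel density estimator. They then used ratios of such estimators to draw Tromp maps, which give the probability that an ore particle is recovered as a function of its mineral composition.

Their theorems do not cover their data. A density on the simplex gives no mass to the boundary, while nearly all their particles lie on a vertex or an edge. To run the method, they added a small constant $\e$ to every part. This kind of \emph{zero replacement} is routine in compositional data analysis, and it raises three questions. Is the resulting estimator valid when there is no density? How should the zeros be treated? Is there a precise sense in which the Dirichlet kernel handles sparse data better than the logistic-normal kernel?

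We answer these questions for Tromp maps and, more generally, for the regression of a $[0,1]$-valued response on a composition. Write $n$ for the sample size, $b$ for the bandwidth and $d$ for the dimension of the simplex. Theorem~\ref{thm:cons} gives necessary and sufficient conditions on $(b,\e)$ for consistency under every distribution. We then compute the worst-case risk, up to constants, in two models. In the first, the design is arbitrary and the target is $\beta$-H\"older in the Hellinger distance, with $\beta\le 1$. A zero is then just a very small value, as one expects of rounded zeros. In the second, the design is regular and the target is smooth on each face, but the target may jump between faces. The presence of a part then matters in itself, as one expects of essential zeros.

For $d\ge2$, the two models make incompatible demands. In the first, the minimax rate is reached only if $\e\asymp b$, and without replacement the worst-case risk does not tend to zero. Between these extremes the risk grows very slowly, through a power of $\log\log^*(b/\e)$ (Theorem~\ref{thm:A}). In the second model, the minimax rate is reached only if $\e$ is zero or exponentially small in $1/b$, and any $\e$ that is a power of $n$ loses a power of $n$ (Theorem~\ref{thm:E}).

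The proofs show that the instability at $\e=0$ is caused by tiny positive parts, and that exact zeros are harmless. This suggests reversing the usual practice: leave the zeros unchanged and add $b$ to the positive parts. The resulting estimator has no replacement value to tune and is minimax in both models (Theorem~\ref{thm:shift}). Its risk bounds involve the number and the dimension of the occupied faces, and not the number of parts. Finally, in the first model, no deterministic tuning makes the logistic-normal kernel minimax (Theorem~\ref{thm:LN}). This proves one precise form of the advice of Aitchison and Lauder.

Section~\ref{sec:overview} discusses earlier work, and Section~\ref{sec:def} defines the estimators. The results are stated in Section~\ref{sec:main}, related to the minerals example in Section~\ref{sec:case}, and proved in Section~\ref{sec:proofs}.

\section{Overview of the literature}\label{sec:overview}

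The comparison in \cite{AL85} was empirical, as was the study of bandwidth matrices for the logistic-normal kernel by \citet{CMM11}. \citet{Chen99} analyzed the Beta kernel density estimator, which is the case $d=1$, and \citet{OT22} treated all dimensions. \citet{BGKO23} found ranges of H\"older classes and $L^p$ losses for which that estimator is or is not minimax, and \citet{BDKLO26} allowed missing observations. \citet{GM06} showed that the Beta kernel density estimator is inconsistent in the presence of atoms at the endpoints.

In regression, \citet{BNE24} studied the Nadaraya--Watson estimator with Dirichlet kernel. \citet{GO24} extended the local linear smoother of \citet{Chen02} to the simplex, and \citet{DGKKO25} considered fixed designs. \citet{PSB22} estimated calibration errors with a related ratio, in which the two arguments of the kernel are exchanged. These are the closest works to ours. Their asymptotic results assume a regular design density, so they say nothing about designs with mass on the faces, or about zero replacement.

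Distribution-free regression theory goes back to \citet{Stone77}. For translation-invariant kernels it was developed by \citet{DW80}, \citet{SS80} and \citet{DK89}; see also the book \cite{GKKW02}. We borrow from this line of work the covering argument, the treatment of the random denominator, and the use of the bounded differences inequality. That theory relies on a kernel that is bounded below on balls. Near the boundary, the Dirichlet kernel has no such bound at its natural scale, and Theorem~\ref{thm:A} measures the consequences.

For zeros in compositional data, see \citet{MBP03} on the replacement of rounded zeros, \citet{AK03} and \citet{TS18} on parametric models that condition on the zero pattern, and \citet{TFNT26} for a recent comparison. \citet{HAKP23} treat the replacement value as a hyperparameter of log-ratio kernels. Leaving the zeros in place while transforming and shifting the other entries also occurs in the modified centered log-ratio of \citet{YGM19}, who use it to estimate rank correlations. We are not aware of earlier risk bounds for Dirichlet kernel smoothers as a function of the replacement value.

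\section{Dirichlet kernel smoothers: definition and properties}\label{sec:def}

Let $D\leqdef d+1$, $[D]\leqdef\{1,\dots,D\}$ and
\[
\Sd\leqdef\big\{x\in[0,1]^D:x_1+\dots+x_D=1\big\}.
\]
The vertices of $\Sd$ are $e_1,\dots,e_D$. Put $\supp x\leqdef\{j:x_j>0\}$. A nonempty set $F\subseteq[D]$ is identified with the open \emph{face} $\{x:\supp x=F\}$, of dimension $|F|-1$, and $\lambda_F$ is the uniform probability on this face. The faces partition $\Sd$. An inclusion $F\subseteq G$ always refers to the index sets. The Euclidean norm is $|\cdot|$, and the Hellinger distance is
\[
H(s,x)\leqdef\Big\{\sum_{j\in[D]}\big(\sqrt{s_j}-\sqrt{x_j}\big)^2\Big\}^{1/2}\ge\tfrac12|s-x|.
\]

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be i.i.d.\ in $\Sd\times[0,1]$. The law of $X$ is $\mu$, and the target is $T(s)\leqdef\EE[Y\,|\,X=s]$. Given a weight function $w\ge0$, the associated \emph{smoother} is
\begin{equation}\label{eq:smoother}
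\hat T(s)\leqdef\sum_{i=1}^nW_i(s)Y_i,\qquad W_i(s)\leqdef\frac{w(s,X_i)}{\sum_{l=1}^nw(s,X_l)},
\end{equation}
with $0/0\leqdef0$. Throughout, $n\ge2$, $b\in(0,1]$ and $\e\in[0,1]$.

Zero replacement sends $x$ to $x'\leqdef(x+\e\mathbf{1})/(1+D\e)$. Up to a factor that does not depend on $x$, the Dirichlet density with parameters $s_j/b+1$, evaluated at $x'$, equals
\begin{equation}\label{eq:w}
w_{b,\e}(s,x)\leqdef\prod_{j\in[D]}(x_j+\e)^{s_j/b},\qquad 0^0\leqdef1.
\end{equation}
The corresponding smoother is denoted by $\hat T_{b,\e}$. For binary $Y$, it is the Tromp map of \cite[Section~5]{OT22}, with each of the two density estimates weighted by the size of its stream. The \emph{zero-preserving} smoother $\hat T^{\star}_b$ uses instead
\begin{equation}\label{eq:wstar}
w^{\star}_b(s,x)\leqdef\prod_{j\in[D]}\big(x_j+b\,\ind_{\{x_j>0\}}\big)^{s_j/b}=w_{b,b}(s,x)\,\ind_{\{\supp s\subseteq\supp x\}}.
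\end{equation}

It is convenient to measure everything in units of $b$. We always write
\[
m\leqdef1/b,\qquad u\leqdef s/b,\qquad v\leqdef x/b,\qquad\eta\leqdef\e/b,\qquad r(s,x)\leqdef H^2(s,x)/b,
\]
and we normalize the weights by $K(s,x)\leqdef w(s,x)/w(s,s)$, which does not change \eqref{eq:smoother}. Since $\sum_ju_j=\sum_jv_j$, the weights \eqref{eq:w} give
\[
K(s,x)=\exp\Big(-\sum_{j\in[D]}\varphi(u_j,v_j)\Big),\qquad\varphi(u,v)\leqdef u\log\frac{u+\eta}{v+\eta}-u+v,\qquad\varphi(0,v)\leqdef v.
\]
For real numbers $u>0$ and $v\ge0$,
\begin{equation}\label{eq:phi}
\big(\sqrt u-\sqrt{v+\eta}\big)^2-\min\Big(\eta,\frac{\eta^2}{2u}\Big)\le\varphi(u,v)\le\frac{(u-v)(u-v-\eta)}{v+\eta}.
\end{equation}
The upper bound follows from $\log t\le t-1$. For the lower bound, put $y=v+\eta$ and write $\varphi=\{u\log(u/y)-u+y\}+\{u\log(1+\eta/u)-\eta\}$. Then use $\log(u/y)\ge2(1-\sqrt{y/u})$ and $\log(1+t)\ge\max(0,t-t^2/2)$. Because $(\sqrt{v+\eta}-\sqrt v)^2\le\eta$, we obtain
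\begin{equation}\label{eq:Kupper}
\varphi(u,v)\ge\tfrac12\big(\sqrt u-\sqrt v\big)^2-2\eta,\qquad K(s,x)\le\exp\big(2\eta\,|\supp s|-\tfrac12r(s,x)\big).
\end{equation}
For $\hat T_b^{\star}$ we set $\eta=1$. By \eqref{eq:wstar}, every upper bound on $K$ remains valid for it, and so does every lower bound in which $s$ and $x$ belong to the same face.

There is no lower bound of the form \eqref{eq:Kupper}. Suppose that $\e=0$ and $u_j$ is small. The factor $(v_j/u_j)^{u_j}$ is negligible once $v_j$ is far below $e^{-1/u_j}$, although $s$ and $x$ may be extremely close. Iterating the map $u\mapsto e^{-1/u}$ cuts the interval $(0,1)$ into levels, each of which ignores the levels well below it. Replacement stops the iteration at $\eta$. To count the levels, let $\tau_0\leqdef1$, $\tau_{i+1}\leqdef\exp(\tau_i)$, and
\begin{equation}\label{eq:Lambda}
\log^*t\leqdef\min\{i\ge1:\tau_i\ge t\},\qquad\Lambda\leqdef\log^*(b/\e),
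\end{equation}
with $\Lambda=\infty$ when $\e=0$.

\section{Main results}\label{sec:main}

Let $\beta\in(0,1]$, $L\ge1$, $k\in\{1,\dots,d\}$ and $q\in\mathbb{N}$. The rates of convergence refer to two classes of laws for $(X,Y)$.
\begin{itemize}
\item \emph{Arbitrary designs}, $\cA=\cA(\beta,L)$. The law $\mu$ is unrestricted, and $|T(s)-T(x)|\le L\,H^{\beta}(s,x)$ for all $s,x\in\Sd$.
\item \emph{Essential zeros}, $\cE=\cE(k,q,L)$. We have $\mu=\sum_{F\in\mathcal F}\pi_Ff_F\lambda_F$, where $\mathcal F$ consists of at most $q$ faces of dimension at most $k$. For each $F\in\mathcal F$, the probability density $f_F$ is $L$-Lipschitz with values in $[1/L,L]$, the restriction of $T$ to $F$ has an $L$-Lipschitz gradient of norm at most $L$, and
\begin{equation}\label{eq:mass}
\pi_F>0,\qquad\sum_{G\in\mathcal F,\,G\supsetneq F}\pi_G\le L\,\pi_F.
\end{equation}
The values of $T$ on different faces are unrelated.
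\end{itemize}
For a fixed law, the inequality in \eqref{eq:mass} holds as soon as $L$ is large enough. The risks are
\[
\MISE[\hat T]\leqdef\EE\int(\hat T-T)^2\,\rd\mu,\qquad R_n(\hat T;\mathcal P)\leqdef\sup_{\mathcal P}\MISE[\hat T].
\]
The letters $c,C$ denote positive constants that may change from line to line, and $\lesssim$, $\gtrsim$, $\asymp$ denote inequalities up to such constants. They never depend on $n$, $b$ or $\e$. We put $b_k\leqdef(4k(k+1))^{-2}$. Unless stated otherwise, tuning parameters are deterministic.

The benchmarks are the classical rates of \citet{Stone82}:
\begin{equation}\label{eq:minimax}
\inf_{\hat T}R_n(\hat T;\cA)\asymp n^{-2\beta/(2\beta+d)},\qquad\inf_{\hat T}R_n(\hat T;\cE)\asymp(q/n)^{4/(k+4)}\quad\text{if }q\le\min\big\{n,\tbinom{D}{k+1}\big\}.
\end{equation}
The infima range over all estimators; see Section~\ref{sec:proof.shift}. For any fixed $q$, the second rate is $n^{-4/(k+4)}$. A sequence of estimators is called \emph{minimax} over a class if its worst-case risk is of the same order as the infimum.

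The first result makes no assumption on the distribution. It is an analogue of the theorem of \citet{DK89} for translation-invariant kernels.

\begin{theorem}[Universal consistency]\label{thm:cons}
For sequences $b=b(n)$ and $\e=\e(n)$, the following are equivalent.
\begin{itemize}
\item[(a)] $\MISE[\hat T_{b,\e}]\to0$ for every law of $(X,Y)$ on $\Sd\times\{0,1\}$.
\item[(b)] $\int(\hat T_{b,\e}-T)^2\,\rd\mu\to0$ almost surely, for every law of $(X,Y)$ on $\Sd\times[0,1]$.
\item[(c)] $b\to0$, $nb^{d/2}\to\infty$ and $\e=\OO(b^{1/2})$.
\end{itemize}
If $b\to0$ and $nb^{d/2}\to\infty$, then (b) also holds for $\hat T^{\star}_b$.
\end{theorem}

Thus $\e=0$ is consistent for each fixed law. The next theorem shows that, for $d\ge2$, this convergence is not uniform, and it gives the price of every replacement value $\e=\OO(b)$.

\begin{theorem}[Worst-case risk for arbitrary designs]\label{thm:A}
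Let $A\ge1$, $b\le b_d$ and $0\le\e\le Ab$. Let $\Lambda$ be as in \eqref{eq:Lambda} and $M\leqdef\Lambda^{d-1}$, with $\infty^0\leqdef1$. Then
\begin{equation}\label{eq:A}
R_n(\hat T_{b,\e};\cA)\asymp\min\bigg\{1,\ \big(b\log(eM)\big)^{\beta}+\frac{1}{nb^{d/2}}+\frac Mn\min\Big(\Lambda,\log\Big(e+\frac nM\Big)\Big)\bigg\},
\end{equation}
with constants that depend only on $d$, $L$ and $A$. In particular, $R_n(\hat T_{b,0};\cA)\asymp1$ if $d\ge2$. Moreover, for all $b\in(0,1]$ and $\e\in[0,1]$,
\begin{equation}\label{eq:A.lower}
R_n(\hat T_{b,\e};\cA)\gtrsim\min\Big\{1,\ (b+\e)^{\beta}+\frac{1}{nb^{d/2}}\Big\}.
\end{equation}
\end{theorem}

The last term in \eqref{eq:A} can be dropped when $\Lambda\le b^{-1/2}$, that is, unless $b/\e$ exceeds a tower of exponentials of height about $b^{-1/2}$. So a small $\e>0$ costs little. With essential zeros, the danger comes from the other side, because replacement lets the observations on a face influence the estimates on the larger faces next to it.

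\begin{theorem}[Worst-case risk for essential zeros]\label{thm:E}
Let $q\ge2$, $b\le b_k$ and $0\le\e\le b^2$. Then
\begin{equation}\label{eq:E}
R_n(\hat T_{b,\e};\cE)\asymp\min\bigg\{1,\ b^2+\frac{1}{nb^{k/2}}+b\min\Big(1,\frac{\log(1/b)}{\log(2/\e)}\Big)\bigg\},
\end{equation}
with constants that depend only on $k$, $q$ and $L$. The last term is $0$ when $\e=0$. The lower bound holds for all $b\in(0,1]$ and $\e\in[0,1]$.
\end{theorem}

\begin{corollary}[The optimal replacement values]\label{cor}
Fix $d$, $\beta$, $L$, $k$ and $q\ge2$, and let $n\to\infty$.
\begin{itemize}
\item[(i)] If $d\ge2$, then $\hat T_{b,\e}$ is minimax over $\cA$ if and only if $b\asymp n^{-2/(2\beta+d)}$ and $\e\asymp b$. If $d=1$, the second condition becomes $\e=\OO(b)$.
\item[(ii)] $\hat T_{b,\e}$ is minimax over $\cE$ if and only if $b\asymp n^{-2/(k+4)}$ and $\log(1/\e)\gtrsim b^{-1}\log(1/b)$.
\item[(iii)] If $\e\gtrsim b$, or if $\e\ge n^{-a}$ for a fixed $a>0$, then $R_n(\hat T_{b,\e};\cE)\gtrsim n^{-2/(k+2)}$.
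\end{itemize}
Hence, for $d\ge2$, no sequence $\e(n)$ is minimax over both classes, even if $b$ is chosen separately for each.
\end{corollary}

The zero-preserving smoother escapes this conflict. To choose its bandwidth, compute $\hat T^{\star}_b$ from the first $\lceil n/2\rceil$ observations for each $b\in\{1,2^{-1},\dots,2^{-n}\}$. Let $\hat T^{\star}$ be the candidate with the smallest squared prediction error on the remaining observations.

\begin{theorem}[Minimaxity of the zero-preserving smoother]\label{thm:shift}
Let $b\le b_k$. In (i) and (ii), the constants depend only on $k$ and $L$, and not on $d$.
\begin{itemize}
\item[(i)] For every law in $\cA(\beta,L)$ whose design is carried by at most $q$ faces of dimension at most $k$,
\[
\MISE[\hat T^{\star}_b]\lesssim\big(b\log(eq)\big)^{\beta}+\frac{q}{nb^{k/2}}.
\]
\item[(ii)] $R_n(\hat T^{\star}_b;\cE(k,q,L))\lesssim b^2+q/(nb^{k/2})$.
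\item[(iii)] For all $\beta,L,k,q$, the data-driven estimator $\hat T^{\star}$ satisfies
\[
R_n(\hat T^{\star};\cA)\le C_{d,L}\,n^{-2\beta/(2\beta+d)},\qquad R_n(\hat T^{\star};\cE)\le C_{k,L}\,(q/n)^{4/(k+4)}.
\]
\end{itemize}
\end{theorem}

We finally turn to the other kernel of \cite{AL85}. For $\e>0$, let $z(x)\leqdef(\log\{(x_j+\e)/(x_D+\e)\})_{j\le d}$ be the log-ratio coordinates after replacement. For a positive definite $d\times d$ matrix $\Sigma$, let $\hat T^{\rm LN}_{\Sigma,\e}$ be the smoother with weights
\[
\exp\big\{-\tfrac12(z(s)-z(x))^{\top}\Sigma^{-1}(z(s)-z(x))\big\}.
\]

\begin{theorem}[The logistic-normal kernel is not minimax]\label{thm:LN}
There is a constant $c=c(d,\beta)>0$ such that, for all $n\ge2$,
\[
\inf_{\e\in(0,1]}\ \inf_{\Sigma}\ R_n\big(\hat T^{\rm LN}_{\Sigma,\e};\cA\big)\ge c\,\bigg(\frac{(\log n)^d}{n}\bigg)^{2\beta/(2\beta+d)}.
\]
\end{theorem}

Table~\ref{tab} collects the consequences of these results.

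\begin{table}[ht]
\centering
\begin{tabular}{lll}
\hline
Smoother & Arbitrary designs, $\cA$ & Essential zeros, $\cE$\\
\hline
Dirichlet, $\e=0$ & no uniform rate & minimax\\
Dirichlet, $\e\asymp b$ & minimax & at best $n^{-2/(k+2)}$\\
Dirichlet, $\e=e^{-n}$ & loses at most $(\log\log^*n)^{\beta}$ & minimax\\
Dirichlet, zero-preserving & minimax & minimax\\
Logistic-normal, any $\e$ and $\Sigma$ & loses at least $(\log n)^{2\beta d/(2\beta+d)}$ & not studied here\\
\hline
\end{tabular}
\caption{Worst-case risk at the best bandwidth, for fixed $d\ge2$ and $q\ge2$. Losses are factors relative to the minimax rate.}\label{tab}
\end{table}

\begin{remark}
All the lower bounds hold with binary responses, so they apply to Tromp maps. Those for specific smoothers concern deterministic tuning. The rates in \eqref{eq:minimax} are not new in themselves. What is new is the dependence of the Dirichlet smoother on the treatment of zeros, and the fact that the single family of weights \eqref{eq:wstar} reaches both rates.
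\end{remark}

\section{Case study revisited: minerals processing}\label{sec:case}

We do not reanalyze the flotation data of \cite{OT22}, but the theorems bear on that analysis in three ways.

First, Theorem~\ref{thm:cons} justifies Dirichlet kernel Tromp maps for data concentrated on vertices and edges. It also shows that $\e$ must shrink with the bandwidth. A value tied to a fixed plotting grid does not give a universally consistent procedure.

Second, the two errors that one can make with $\e$ have very different sizes. Since $\tau_4>10^{10^6}$, we have $\Lambda\le4$ for every positive $\e$ that can be stored in double precision. The loss in Theorem~\ref{thm:A} is therefore bounded by a constant over all such values $\e\le b$. On the other hand, if the mere presence of a mineral on the surface of a particle changes its chance of floating, then a conventional $\e$ worsens the exponent of the rate, by Corollary~\ref{cor}(iii). The weights \eqref{eq:wstar} avoid both losses at no extra computational cost.

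Third, the study in \cite{OT22} involves $25$ minerals, and more than $99.8\%$ of the particles are reported to contain at most three. Compositions of $25$ parts with at most three positive parts occupy at most $q=25+300+2300$ faces, of dimension at most $k=2$. If the model $\cE$ describes these particles, then Theorem~\ref{thm:shift} gives the rate $(q/n)^{2/3}$ for the map on all $25$ minerals. For a design with a density on the same simplex, the rate would be $n^{-1/7}$.

\section{Proofs}\label{sec:proofs}

\subsection{Preliminary lemmas}

The first two lemmas apply to the smoother built on any bounded weight function $K\ge0$. Put
\[
Z(s)\leqdef\int K(s,x)\,\mu(\rd x),\qquad\bar g(s)\leqdef\frac{1}{Z(s)}\int g(x)K(s,x)\,\mu(\rd x).
\]
Whenever we use $\bar g$, our lower bounds on $Z$ show that $Z>0$ $\mu$-almost everywhere.

\begin{lemma}\label{lem:ratio}
If $Z(s)>0$, define
\[
A_n\leqdef\frac{1}{nZ(s)}\sum_{i=1}^nK(s,X_i)\big(Y_i-\bar T(s)\big),\qquad B_n\leqdef\frac{1}{nZ(s)}\sum_{i=1}^nK(s,X_i),\qquad\zeta(s)\leqdef|A_n|+|1-B_n|.
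\]
Then $|\hat T(s)-\bar T(s)|\le\min\{1,\zeta(s)\}$ and $\EE[\zeta^2(s)]\le4\sup_xK(s,x)/(nZ(s))$.
\end{lemma}

\begin{proof}
Both $\hat T$ and $\bar T$ take values in $[0,1]$, and $\hat T-\bar T=A_n+(\hat T-\bar T)(1-B_n)$. The variables $A_n$ and $1-B_n$ are centered, and each has variance at most $\EE[K^2(s,X)]/(nZ^2(s))$.
\end{proof}

If $Y$ is a fair coin independent of $X$, then conditioning on $X_1,\dots,X_n$ gives
\begin{equation}\label{eq:coin}
\MISE[\hat T]\ge\frac14\int\EE\sum_{i=1}^nW_i^2(s)\,\mu(\rd s).
\end{equation}

\begin{lemma}\label{lem:lower}
\begin{itemize}
\item[(a)] Suppose that $\mu(S)=p\ge1/n$, that $K(s,\cdot)\ge a>0$ on $S$, and that $Z(s)\le Bap$. Then
\[
\EE\Big(\sum_{i:X_i\in S}W_i(s)\Big)^2\ge c_B,\qquad\EE\sum_{i=1}^nW_i^2(s)\ge\frac{c_B}{np}.
\]
\item[(b)] Suppose that $K(s,\cdot)$ is proportional to $e^{-E}$, where $E(X)\ge0$ is almost surely finite and has a continuous distribution function $\Phi$. If $\Phi(\theta t)\le B\theta^d\Phi(t)$ for all $\theta\ge1$ and $t>0$, then $\EE\sum_iW_i^2(s)\ge c_{B,d}\min\{1,1/(n\Phi(1))\}$.
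\item[(c)] Let $0<\delta\le1$. Suppose that $y,s^1,\dots,s^N\in\Sd$ satisfy, for every $i$,
\[
K(s^i,y)\ge\frac{1}{2N},\qquad\sum_{l=1}^NK(s^i,s^l)\le2,\qquad H(s^i,y)\ge\delta.
\]
Then $R_n(\hat T;\cA)\ge c\,\delta^{2\beta}$ for an absolute constant $c$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By the Paley--Zygmund inequality,
\begin{equation}\label{eq:PZ}
\text{a binomial variable with mean $np\ge1$ is at least $np/2$ with probability at least $1/8$.}
\end{equation}
By Markov's inequality, $\sum_iK(s,X_i)\le16Bnap$ with probability at least $15/16$. So, with probability at least $1/16$, the set $S$ contains at least $np/2$ observations, each with $W_i(s)\ge1/(16Bnp)$. Both claims follow.

(b) For $t>0$, we have $\EE[e^{-E(X)/t}]=\int_0^\infty e^{-\theta}\Phi(\theta t)\,\rd\theta\le C\Phi(t)$. Hence (a) applies to the weights $e^{-E/t}$ and the set $\{E\le t\}$ whenever $n\Phi(t)\ge1$. If $n\Phi(1)\ge1$, take $t=1$. Otherwise, take $t>1$ with $n\Phi(t)=1$, and note that passing from $e^{-E/t}$ to $e^{-E}$ can only increase $\sum_iW_i^2$. Indeed, $\psi(\theta)\leqdef\log\sum_ie^{-\theta E(X_i)}$ is convex, so $\psi(2\theta)-2\psi(\theta)$ is nondecreasing for $\theta>0$.

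(c) Put mass $1/2$ at $y$ and $1/(2N)$ at each $s^i$. Let $Y$ be binary with $T(x)=\min\{1,\min_iH(x,s^i)\}^{\beta}$. This law is in $\cA$, with $T(s^i)=0$ and $T(y)\ge\delta^\beta$. Given the design points, the mean of $\hat T(s^i)$ is $T(y)$ times the total weight of the observations at $y$. Apply Jensen's inequality and (a), with $S=\{y\}$, $a=K(s^i,y)$ and $B=5$.
\end{proof}

\begin{lemma}\label{lem:uniform}
If $X$ is uniform on a face of dimension $k\ge1$ and $Y$ is an independent fair coin, then $\MISE[\hat T_{b,\e}]\ge c_k\min\{1,1/(nb^{k/2})\}$ for all $b\in(0,1]$ and $\e\in[0,1]$.
\end{lemma}

\begin{proof}
Only the coordinates of the face enter \eqref{eq:w}, so we may assume that $k=d$. The weights are proportional to $e^{-E}$, where $bE(x)=\sum_js_j\log(s_j/x_j')$. The vector $X'$ is uniform on a simplex that lies in $\Sd$ and contains $S_0\leqdef\{x\in\Sd:\min_jx_j\ge1/(D+1)\}$. Let $s$ range over a fixed closed ball around the barycenter, contained in the relative interior of $S_0$. Pinsker's inequality gives $bE\ge|s-x'|^2/2$, and the chi-square bound gives $bE\le(D+1)|s-x'|^2$ when $x'\in S_0$. Therefore $\Phi(t)\asymp\min\{1,(bt)^{d/2}\}$. The function $\Phi$ is continuous because $E$ is strictly convex. Lemma~\ref{lem:lower}(b) and \eqref{eq:coin} give the result.
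\end{proof}

\subsection{Proof of Theorem~\ref{thm:cons}}

By bounded convergence, (b) implies (a).

\medskip\noindent\emph{(c) implies (b).}
The argument also covers $\hat T_b^\star$. Fix a face $F$ and $\delta>0$, and let $F_\delta$ be the set of points $s$ of this face with $s_j\ge\delta$ for all $j\in F$. Errors are bounded by $1$, and $F_\delta$ increases to the face as $\delta\downarrow0$. So it suffices to prove that $\int_{F_\delta}|\hat T-T|\,\rd\mu\to0$ almost surely. Constants may depend here on $d$, $\delta$ and $\sup_n\e^2/b$.

Let $s\in F_\delta$ and $x\in\Sd$. For $j\in F$, we have $\eta^2/u_j=\e^2/(bs_j)\le C$ and
\[
\big(\sqrt{s_j}-\sqrt{x_j+\e}\big)^2\ge\tfrac16(s_j-x_j-\e)^2\ge\tfrac1{12}(s_j-x_j)^2-\tfrac16\e^2.
\]
For $j\notin F$, we have $\varphi(u_j,v_j)=x_j/b\ge x_j^2/b$. Thus \eqref{eq:phi} gives $K(s,x)\le C\exp(-|s-x|^2/(12b))$.

Intersect the face with a grid of cubes of side $\sqrt b$. This yields $\OO(b^{-d/2})$ nonempty pieces $Q$. If $\sqrt b\le\delta/2$, $s\in Q\cap F_\delta$ and $x\in Q$, then the upper bound in \eqref{eq:phi} gives $K(s,x)\ge c$. Hence $Z(s)\ge c\,\mu(Q)$. Summing over the pieces, we get
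\begin{equation}\label{eq:cover}
\int_{F_\delta}\frac{\rd\mu}{Z}\le Cb^{-d/2},\qquad\sup_{x\in\Sd}\int_{F_\delta}|s-x|^{\gamma}\,\frac{K(s,x)}{Z(s)}\,\mu(\rd s)\le Cb^{\gamma/2},\quad\gamma\in\{0,1\}.
\end{equation}
For any Lipschitz function $g$, it follows that
\[
\int_{F_\delta}|\bar T-T|\,\rd\mu\le C\int|T-g|\,\rd\mu+C\,\mathrm{Lip}(g)\sqrt b.
\]
Lipschitz functions are dense in $L^1(\mu)$, so the left side tends to $0$.

By Lemma~\ref{lem:ratio} and \eqref{eq:cover}, the variable $I_n\leqdef\int_{F_\delta}\zeta\,\rd\mu$ has mean $\OO((nb^{d/2})^{-1/2})$. By \eqref{eq:cover} with $\gamma=0$, changing one observation changes $I_n$ by at most $C/n$. The bounded differences inequality \cite{McD89} shows that $I_n$ exceeds its mean by more than $t$ with probability at most $e^{-cnt^2}$. Therefore $I_n\to0$ almost surely, by the Borel--Cantelli lemma. Since $|\hat T-\bar T|\le\zeta$, this proves (b).

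\medskip\noindent\emph{(a) implies (c).}
Lemma~\ref{lem:uniform} shows that $nb^{d/2}\to\infty$.

Suppose that $b\ge b^->0$ along a subsequence. Put mass $1/2$ at $e_D$ and at $y=(e_1+e_D)/2$, and let $Y=\ind_{\{X=y\}}$. Then $K(e_D,y)\ge2^{-1/b^-}$, and Lemma~\ref{lem:lower}(a) contradicts (a). Hence $b\to0$.

Suppose finally that $\e^2/b$ is unbounded. Let $s=\frac23e_1+\frac13e_2$ and $g(t)\leqdef b\log K(s,s+t(e_1-e_2))$. Then
\[
g(0)=0,\qquad g'(0)=\frac{\e/3}{(2/3+\e)(1/3+\e)}\ge\frac{3\e}{20},\qquad g''\ge-14\ \text{ on }[0,1/6],
\]
so $g(\e/100)\ge\e^2/2000$. We can thus choose sample sizes $n_l\ge2^{l+1}$ and points $y_l\ne s$ such that $K(s,y_l)\ge2^{l+2}$ when $n=n_l$. Let $\mu$ put mass $1/2$ at $s$ and $2^{-l-1}$ at $y_l$ for $l\ge1$, and let $Y=\ind_{\{X\ne s\}}$. When $n=n_l$, \eqref{eq:PZ} shows that the sum of $K(s,X_i)$ over the observations at $y_l$ is at least $n$ with probability at least $1/8$. The same sum over the observations at $s$ is at most $n$. On this event $\hat T(s)\ge1/2$, while $T(s)=0$. This contradicts (a).\qed

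\subsection{Proof of Theorem~\ref{thm:A}}

For the upper bound, we cut each face into cells of Hellinger diameter $\OO(\sqrt b)$, and each cell into ordered chains. Within a chain, a query gives weight of order one to all points at its own level or above. The bias is controlled by the logarithm of the number of chains in a cell. For the lower bound, we place the design on points that give almost no weight to one another.

We prove the upper bound in a form that also serves for Theorem~\ref{thm:shift}.

\begin{proposition}\label{prop:A}
Let $b\le b_k$ and $0\le\e\le Ab$, and assume that $M\leqdef\Lambda^{k-1}$ is finite. For every law in $\cA(\beta,L)$ whose design is carried by at most $q$ faces of dimension at most $k$,
\[
\MISE[\hat T_{b,\e}]\le C_{k,L,A}\bigg\{\big(b\log(eqM)\big)^\beta+\frac{q}{nb^{k/2}}+\frac{qM}{n}\min\Big(\Lambda,\log\Big(e+\frac nM\Big)\Big)\bigg\}.
\]
The same bound holds for $\hat T^{\star}_b$, with $A=\Lambda=M=1$.
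\end{proposition}

\begin{proof}
\emph{Step 1: cells.} Two points of an occupied face $F$ are in the same \emph{cell} if they have the same labels $\lfloor\sqrt{u_j}\rfloor$, $j\in F$. A coordinate $j\in F$ is \emph{small} in the cell if its label is $0$. The largest coordinate of any point satisfies $u_j\ge m/(k+1)\ge1$, so at most $k$ coordinates are small. Summing over each label separately gives
\begin{equation}\label{eq:cellsum}
\sum_{\text{cells }Q\text{ of }F}\ \sup_{s\in Q}e^{-r(s,x)/4}\le C,\qquad x\in\Sd.
\end{equation}

A face has at most $Cb^{-(k-h)/2}$ cells with exactly $h$ small coordinates. To see this, pick a point in each cell, and fix the index $j_0$ of its largest coordinate and the set of small coordinates. At most $k-h$ coordinates remain, and each has at most $\sqrt m$ possible labels. These labels determine $u_{j_0}$ to within $3k\sqrt m$. Since $u_{j_0}\ge m/(k+1)$, its label has only $\OO(1)$ possible values.

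\emph{Step 2: chains.} For a real number $u\in(0,1)$, let $\lev(u)\leqdef\min\{\Lambda,\log^*(1/u)\}$. Suppose that $u,v\in(0,1)$ and $\lev(v)\le\lev(u)=i$. Then $u<1/\tau_{i-1}$. Also $v+\eta\ge1/\tau_i$, because $v\ge1/\tau_i$ if $i<\Lambda$, and $\eta\ge1/\tau_i$ if $i=\Lambda$. Hence
\begin{equation}\label{eq:level}
\varphi(u,v)\le u\log\Big(1+\frac{u}{v+\eta}\Big)+1\le\frac{\log(2\tau_i)}{\tau_{i-1}}+1\le3.
\end{equation}
If instead $u$ and $v$ have the same label $i\ge1$, then $|u-v|\le3i$ and $v\ge i^2$, so $\varphi(u,v)\le9+3A$ by \eqref{eq:phi}.

A cell without small coordinates forms a single \emph{chain}, and for $s$ in such a cell we let $U(s)$ be the whole cell. In any other cell, let $j^\star$ be the first small coordinate. Split the cell into chains according to the levels of the other small coordinates. If $\Gamma(s)$ is the chain containing $s$, put
\[
U(s)\leqdef\{x\in\Gamma(s):\lev(v_{j^\star})\le\lev(u_{j^\star})\}.
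\]
Each cell contains at most $M$ chains. By the two bounds on $\varphi$ above, $K(s,\cdot)\ge c$ on $U(s)$, so
\begin{equation}\label{eq:ZU}
Z(s)\ge c\,\mu(U(s)).
\end{equation}
Within a chain $\Gamma$, the sets $U(s)$ are nested, and $s\in U(s)$. Therefore $\mu\{s\in\Gamma:\mu(U(s))\le t\}\le t$ for all $t\ge0$. For every nonincreasing $g\ge0$, this gives
\begin{equation}\label{eq:rank}
\int_\Gamma g\big(\mu(U(s))\big)\,\mu(\rd s)\le\int_0^{\mu(\Gamma)}g(t)\,\rd t.
\end{equation}

\emph{Step 3: bias.} Let $\rho(s)\leqdef Z(s)^{-1}\int r(s,x)K(s,x)\,\mu(\rd x)$ and $\Psi(s)\leqdef\int e^{-r(s,x)/4}\,\mu(\rd x)$. By the H\"older condition and Jensen's inequality,
\[
\int(\bar T-T)^2\,\rd\mu\le L^2\Big(b\int\rho\,\rd\mu\Big)^\beta.
\]
Jensen's inequality, \eqref{eq:Kupper} and \eqref{eq:ZU} give
\[
\frac{\rho(s)}{4}\le\log\frac{\int e^{r(s,x)/4}K(s,x)\,\mu(\rd x)}{Z(s)}\le C+\log\frac{\Psi(s)}{\mu(\Gamma(s))}+\log\frac{\mu(\Gamma(s))}{\mu(U(s))}.
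\]
By \eqref{eq:rank}, the integral of the last term is at most $\sum_\Gamma\mu(\Gamma)=1$. By concavity of the logarithm and \eqref{eq:cellsum}, the integral of the middle term is at most $\log\sum_\Gamma\sup_\Gamma\Psi\le\log(CqM)$. Thus $\int\rho\,\rd\mu\le C\log(eqM)$.

\emph{Step 4: variance.} By Lemma~\ref{lem:ratio}, \eqref{eq:Kupper} and \eqref{eq:ZU},
\[
\EE\int(\hat T-\bar T)^2\,\rd\mu\le C\int\min\Big\{1,\frac{1}{n\mu(U(s))}\Big\}\,\mu(\rd s).
\]
Consider one face. Its cells without small coordinates contribute at most $Cb^{-k/2}/n$. Any other chain $\Gamma$ contributes at most $C\Lambda/n$, since each of its levels contributes at most $C/n$. By \eqref{eq:rank}, it also contributes at most $Cn^{-1}\log(e+n\mu(\Gamma))$. By Step~1, the number of these chains is at most
\[
C\sum_{h=1}^kb^{-(k-h)/2}\Lambda^{h-1}\le C\max(b^{-1/2},\Lambda)^{k-1}.
\]
If $\Lambda\le b^{-1/2}$, their total contribution is at most $Cb^{-k/2}/n$. Otherwise there are at most $CM$ of them, and concavity gives $\sum_\Gamma\log(e+n\mu(\Gamma))\le CM\log(e+n/M)$. It remains to sum over the $q$ faces.
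\end{proof}

Proposition~\ref{prop:A} with $k=d$ and $q=2^D$ gives the upper bound in \eqref{eq:A}. When $M=\infty$, that bound is trivial.

\medskip\noindent\emph{Proof of \eqref{eq:A.lower}.}
The variance term is given by Lemma~\ref{lem:uniform}. For the other terms we use Lemma~\ref{lem:lower}(c) with $N=1$. First take $s^1=e_D$ and $y=\frac b2e_1+(1-\frac b2)e_D$. Then $K(s^1,y)\ge(1-b/2)^{1/b}\ge1/2$ and $H^2(s^1,y)\ge b/2$. Next, if $\e>0$, take $y=e_D$ and $s^1=te_1+(1-t)e_D$ with $t=\e/3$. The concave function $x\mapsto t\log(x+\e)+(1-t)\log(1-x+\e)$ has a nonpositive derivative at $0$, because $t\le\e/(1+2\e)$. Hence $K(s^1,y)\ge1$, while $H^2(s^1,y)\ge\e/3$.

\medskip\noindent\emph{Points that ignore one another.}
If $\Lambda$ is below a constant $\Lambda_0(d)$, then \eqref{eq:A.lower} already gives the lower bound in \eqref{eq:A}. Otherwise, let $\Lambda'$ be any integer with $\Lambda_0\le\Lambda'\le\Lambda$. We prove the lower bound with $\Lambda'$ in place of $\Lambda$. The claim then follows by taking $\Lambda'=\Lambda$, or by letting $\Lambda'\to\infty$ if $\e=0$.

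Put $N\leqdef\lfloor\Lambda'/5\rfloor$ and $t_i\leqdef1/\tau_{2N+2i}$ for $i\in[N]$. Since $4N<\Lambda$, we have $\eta\le t_N$. For $i<l$, write $\tau=1/t_i$, so that $t_l+\eta\le2\exp(-e^\tau)$. Then
\[
\varphi(t_i,t_l)\ge\frac{e^\tau-\log(2\tau)}{\tau}-1\ge\tau\ge4^N,
\]
where we used $\tau\ge\tau_2>15$ and $\tau_j\ge2^j$. For $\alpha\in[N]^d$, let $s^\alpha$ be the point of $\Sd$ whose first $d$ coordinates are $bt_{\alpha_1},\dots,bt_{\alpha_d}$. By \eqref{eq:Kupper},
\begin{equation}\label{eq:ignore}
K(s^\alpha,s^{\alpha'})\le C\quad\text{for all }\alpha,\alpha',\qquad K(s^\alpha,s^{\alpha'})\le C\exp(-4^N)\quad\text{unless }\alpha'_j\le\alpha_j\text{ for all }j.
\end{equation}

\medskip\noindent\emph{The bias term.}
For $d=1$, it is covered by \eqref{eq:A.lower}. Let $d\ge2$, and consider the $N$ points $s^\alpha$ with $\alpha=(i,N+1-i,1,\dots,1)$, $i\in[N]$. No two of these indices are comparable. So, if $\Lambda_0$ is large, \eqref{eq:ignore} gives the second condition of Lemma~\ref{lem:lower}(c). Let $y$ have its first $d$ coordinates equal to $b\theta$, where
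\[
\theta\leqdef\min\Big\{\frac{\log N}{d\log4},\frac{1}{2db}\Big\}\ge4.
\]
The first $d$ factors in $K(s^\alpha,y)=\prod_j\{(y_j+\e)/(s_j^\alpha+\e)\}^{s^\alpha_j/b}$ are at least $1$. Since $1-t\ge4^{-t}$ on $[0,1/2]$, the last one is at least $(1-db\theta)^{1/b}\ge4^{-d\theta}\ge1/N$. Also $H^2(s^\alpha,y)\ge b(\sqrt\theta-1)^2\ge b\theta/4$. Lemma~\ref{lem:lower}(c) yields $R_n\gtrsim\min\{1,(b\log N)^\beta\}$, which is the required bound.

\medskip\noindent\emph{The last term.}
For $n<4$, \eqref{eq:A.lower} gives $R_n\gtrsim1$. Let $n\ge4$ and $N'\leqdef\lfloor N/D\rfloor$. Choose $P,J\in[N']$ with $P^{d-1}2^{J+1}\le n$, and define
\[
\ell(\alpha)\leqdef\alpha_1+\dots+\alpha_d-dP,\qquad I\leqdef\{\alpha\in\mathbb Z^d:\alpha_1,\dots,\alpha_{d-1}\in[P],\ \ell(\alpha)\in[J]\}.
\]
For $\alpha\in I$, we have $P<\alpha_d\le dP+J\le N$. So $I\subseteq[N]^d$ and $|I|=P^{d-1}J$. Give $s^\alpha$ the mass $p_\alpha\leqdef a2^{\ell(\alpha)}$, where $1/a=P^{d-1}(2^{J+1}-2)\le n$.

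At most $(h+1)^{d-1}$ indices $\alpha'\le\alpha$ satisfy $\ell(\alpha')=\ell(\alpha)-h$. Moreover, $a\ge N^{1-d}2^{-N-1}\ge c\exp(-4^N)$. Thus \eqref{eq:ignore} gives
\[
Z(s^\alpha)\le Cp_\alpha\sum_{h\ge0}(h+1)^{d-1}2^{-h}+C\exp(-4^N)\le Cp_\alpha.
\]
Let $Y$ be an independent fair coin. By \eqref{eq:coin} and Lemma~\ref{lem:lower}(a) with $S=\{s^\alpha\}$, each point contributes at least $c/n$ to the risk. Hence $R_n\gtrsim P^{d-1}J/n$.

If $4(N')^{d-1}\le n$, take $P=N'$ and $J=\min\{N',\lfloor\log_2(n/P^{d-1})\rfloor-1\}$. This gives the last term of \eqref{eq:A}. Otherwise $d\ge2$, and the choice $P=\lfloor(n/4)^{1/(d-1)}\rfloor$, $J=1$ gives $R_n\gtrsim1$.\qed

\subsection{Proof of Theorem~\ref{thm:E}}

We first show that, on the face of the query, any shift $\e\le b$ preserves the second-order accuracy of the Dirichlet kernel.

\begin{lemma}\label{lem:face}
Let $b\le b_k$ and $0\le\eta\le1$, and let $s$ lie in a face $F$ of dimension at most $k$. Let $j_0$ be the index of a largest coordinate of $s$, and put $V(s)\leqdef\prod_{j\in F\setminus\{j_0\}}b(1+\sqrt{u_j})$. The following hold with constants that depend only on $k$.
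\begin{itemize}
\item[(a)] $\int K(s,\cdot)\,\rd\lambda_F\gtrsim V(s)$.
\item[(b)] $\int e^{r(s,\cdot)/4}K(s,\cdot)\,\rd\lambda_G\lesssim b^{|G|-|F|}V(s)$ for every face $G\supseteq F$ of dimension at most $k$.
\item[(c)] If $\xi$ has a density proportional to $K(s,\cdot)$ with respect to $\lambda_F$, then $\EE|\xi-s|^2\lesssim b$ and $|\EE[\xi]-s|\lesssim b$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Consider the points $x$ with $u_j\le v_j\le u_j+1+\sqrt{u_j}$ for $j\in F\setminus\{j_0\}$, with $v_j=0$ for $j\notin F$, and with $\sum_jv_j=m$. For these points, $0\le u_{j_0}-v_{j_0}\le2k\sqrt m\le u_{j_0}/2$, because $u_{j_0}\ge m/(k+1)$ and $b\le b_k$. So they lie in $F$, and they form a set of $\lambda_F$-measure at least $V(s)$. On this set, \eqref{eq:phi} gives $\varphi(u_j,v_j)\le6$ for $j\ne j_0$, and $\varphi(u_{j_0},v_{j_0})\le8k^2(k+1)$.

(b) By \eqref{eq:Kupper}, the integrand is at most $Ce^{-r/4}$. Parametrize $G$ by the coordinates in $G\setminus\{j_0\}$, drop the term $j_0$ from $r$, and use $\int_0^\infty\exp(-(\sqrt u-\sqrt v)^2/4)\,\rd v\le C(1+\sqrt u)$. Note that $u_j=0$ for $j\in G\setminus F$.

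(c) By (a) and (b), $\EE[r(s,\xi)]\le C$. This proves the first claim, since $|\xi-s|^2\le4b\,r(s,\xi)$. For the second, assume that $|F|\ge2$. We integrate by parts, as in Stein's method for the Dirichlet law \cite{GRR17}. Fix $j\in F$. The vector field $\Xi(x)\leqdef x_j(e_j-x)$ is tangent to the face, and its $i$th component vanishes when $x_i=0$. So it has no flux through the boundary of the face. Its divergence within the face is $1-|F|x_j$. With $\theta_i(x)\leqdef u_i\eta/(v_i+\eta)$, we find
\[
\frac{\mathrm{div}\,\{K(s,\cdot)\,\Xi\}}{K(s,\cdot)}=1-|F|x_j+(u_j-\theta_j)-x_j\Big(m-\sum_{i\in F}\theta_i\Big).
\]
The right side is bounded and $K(s,\cdot)$ is continuous up to the boundary, so the divergence theorem gives
\[
m\,\EE[\xi_j-s_j]=\EE\Big[1-|F|\xi_j-\theta_j(\xi)+\xi_j\sum_{i\in F}\theta_i(\xi)\Big].
\]
Since $\eta\le1$ and $u_i\le2v_i+2r$, we have $0\le\theta_i\le u_i/(v_i+1)\le2+2r$. The last expectation is therefore $\OO(1)$.
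\end{proof}

\begin{proposition}\label{prop:E}
Let $b\le b_k$ and $0\le\e\le b^2$. Then
\[
R_n(\hat T_{b,\e};\cE)\le C_{k,L}\Big\{b^2+\frac{q}{nb^{k/2}}+\frac{b\log(q/b)}{\log(1/\e)}\Big\}.
\]
The same bound holds for $\hat T^{\star}_b$ without the last term.
\end{proposition}

\begin{proof}
Let $s$ lie in a face $F\in\mathcal F$. By Lemma~\ref{lem:face}(a), $Z(s)\gtrsim\pi_FV(s)$. Also, $V(s)\ge b^{k/2}\prod_{j\in F}\sqrt{s_j}$, and $\prod_{j\in F}s_j^{-1/2}$ is $\lambda_F$-integrable. Lemma~\ref{lem:ratio} and \eqref{eq:Kupper} then give
\[
\EE\int(\hat T-\bar T)^2\,\rd\mu\lesssim\frac{q}{nb^{k/2}}.
\]

For the bias, we split $Z(s)\{\bar T(s)-T(s)\}=\int\{T(x)-T(s)\}K(s,x)\,\mu(\rd x)$ according to the face $G$ that contains $x$. If $G=F$, then
\[
\{T(x)-T(s)\}f_F(x)=f_F(s)\,\nabla T(s)^{\top}(x-s)+\OO(|x-s|^2),
\]
so this face contributes $\OO(b\pi_FV(s))$, by Lemma~\ref{lem:face}(b) and (c). The faces $G\supsetneq F$ contribute $\OO(b\pi_FV(s))$ in total, by Lemma~\ref{lem:face}(b) and \eqref{eq:mass}. For $\hat T_b^\star$ and $\hat T_{b,0}$, the other faces have weight zero. In these two cases $|\bar T-T|\lesssim b$, and the proof is complete.

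Now let $0<\e\le b^2$. Put $\ell\leqdef\log(1/\e)$ and $a_F\leqdef\log\{1/(\pi_Fb^{k+1})\}\ge1$. Call $s$ \emph{good} if $u_j\ge8a_F/\ell$ for all $j\in F$. Since $\eta\le e^{-\ell/2}$, a good point satisfies $u_j/\eta\ge(8/\ell)e^{\ell/2}\ge e^{1+\ell/8}$. Hence
\[
\varphi(u_j,0)=u_j\{\log(1+u_j/\eta)-1\}\ge a_F,\qquad j\in F.
\]
If $x$ lies in a face $G\not\supseteq F$, then $v_j=0$ for some $j\in F$. By \eqref{eq:Kupper} and $V(s)\ge b^k$, we get $K(s,x)\lesssim e^{-a_F}\le b\pi_FV(s)$. Therefore $|\bar T(s)-T(s)|\lesssim b$ at every good point.

At the other points, we use $|\bar T-T|\le1$. Since $\lambda_F\{s_j<t\}\le|F|t$ for $j\in F$, these points have $\mu$-measure at most
\[
C\,\frac b\ell\sum_{F\in\mathcal F}\pi_Fa_F\le C\,\frac b\ell\,\{\log q+(k+1)\log(1/b)\}.\qedhere
\]
\end{proof}

Proposition~\ref{prop:E} gives the upper bound in \eqref{eq:E}. For the lower bound, let $b\in(0,1]$ and $\e\in[0,1]$ be arbitrary. The variance term comes from Lemma~\ref{lem:uniform}. For the two other terms, let $\mu$ have mass $1/2$ at $e_D$ and mass $1/2$ spread uniformly on the edge $\{x^t\leqdef te_1+(1-t)e_D:0<t<1\}$. Let $Y=\ind_{\{X=e_D\}}$. This law is in $\cE$ because $q\ge2$.

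At the vertex, $(1-t)^m\le K(e_D,x^t)\le1$. So $1-\hat T(e_D)\ge n^{-1}\sum_{i:X_i\ne e_D}K(e_D,X_i)$, and the mean of the right side is at least $\frac12\int_0^1(1-t)^m\,\rd t\ge b/4$. This gives $R_n\gtrsim b^2$. It also covers the last term of \eqref{eq:E} when $b>1/4$.

Let $b\le1/4$ and $\e>0$, and consider $s=x^{ub}$ for a real number $u\in(0,1]$. By Jensen's inequality,
\[
\int_0^1\frac{K(s,x^t)}{K(s,e_D)}\,\rd t=\int_0^1\Big(1+\frac t\e\Big)^u\Big(1-\frac{t}{1+\e}\Big)^{m-u}\rd t\le\int_0^\infty\Big(1+\frac t\e\Big)^ue^{-t/(4b)}\,\rd t\le4b\Big(\frac2\e\Big)^u.
\]
This is at most $4$ if $u\le u_0\leqdef\min\{1,\log(1/b)/\log(2/\e)\}$. For such $s$, Lemma~\ref{lem:lower}(a) with $S=\{e_D\}$ gives $\EE[\hat T^2(s)]\ge c$, while $T(s)=0$. These points have $\mu$-measure $bu_0/2$, so $R_n\gtrsim bu_0$.\qed

\subsection{Proofs of Theorem~\ref{thm:shift}, Equation~\eqref{eq:minimax} and Corollary~\ref{cor}}\label{sec:proof.shift}

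Parts (i) and (ii) of Theorem~\ref{thm:shift} are contained in Propositions~\ref{prop:A} and~\ref{prop:E}. For (iii), we use Theorem~7.1 of \cite{GKKW02}. It implies the following when the response and $N$ candidate estimators take values in $[0,1]$. The candidate selected by least squares on $n'$ independent observations has a MISE at most twice the smallest MISE among the candidates, plus $C(1+\log N)/n'$.

Here the remainder is $\OO(n^{-1}\log n)$, which is below both rates. For $\cA$, apply (i) with $k=d$, $q=2^D$, and the largest grid value $b\le b_d\,n^{-2/(2\beta+d)}$. For $\cE$, we may assume that $q\le n$, and we apply (ii) with the largest grid value $b\le b_k(q/n)^{2/(k+4)}$. These grid values exist once $n$ exceeds a constant that depends only on $d$ or $k$, respectively. For smaller $n$, the bounds are trivial. This proves Theorem~\ref{thm:shift} and the upper bounds in \eqref{eq:minimax}.

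The lower bounds in \eqref{eq:minimax} follow from the usual hypercube construction. Take $(\gamma,k,q)=(\beta,d,1)$ for $\cA$, and $\gamma=2$ for $\cE$. Let $\mu$ be the equal mixture of the uniform laws on $q$ faces of dimension $k$. With $h=c(q/n)^{1/(2\gamma+k)}$, place $N\asymp qh^{-k}$ disjoint balls of radius $h$ in these faces. Let $Y$ be binary, and let $T$ equal $1/2$ plus a smooth bump of height $\pm ch^\gamma$ on each ball. For small $c$, all $2^N$ laws belong to the class. Changing one sign moves $T$ by a squared $L^2(\mu)$ distance of order $h^{2\gamma+k}/q$. The two corresponding laws of the sample are at Kullback--Leibler divergence $\OO(nh^{2\gamma+k}/q)=\OO(1)$. By Assouad's lemma \cite[Theorem~2.12]{Tsy09}, any rule for guessing the signs makes at least $cN$ errors in expectation for one of the laws. The minimax risk is therefore at least $cNh^{2\gamma+k}/q\asymp h^{2\gamma}$.

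We turn to Corollary~\ref{cor}. In (i), \eqref{eq:A.lower} shows that minimaxity forces $b\asymp n^{-2/(2\beta+d)}$ and $\e=\OO(b)$. Under these conditions, \eqref{eq:A} applies. For $d\ge2$, it has the minimax order exactly when $\Lambda$ is bounded, that is, when $\e\gtrsim b$. For $d=1$, we have $M=1$, and the last term is at most $n^{-1}\log(e+n)$.

In (ii), the first two terms of the lower bound \eqref{eq:E} force $b\asymp n^{-2/(k+4)}$. The third term is then $\OO(b^2)$ exactly when $\log(1/\e)\gtrsim b^{-1}\log(1/b)$. In that case, $\e\le b^2$ for large $n$, so the upper bound applies.

In (iii), the variance term of \eqref{eq:E} suffices if $b\le n^{-2/(k+2)}$, and the term $b^2$ suffices if $b\ge n^{-1/(k+2)}$. In between, $\log(2/\e)\lesssim\log n\lesssim\log(1/b)$, so the third term is at least $cb$.\qed

\subsection{Proof of Theorem~\ref{thm:LN}}

Let $h^2$ be the largest eigenvalue of $\Sigma$, and let $(a_1,\dots,a_d)$ be a corresponding unit eigenvector. Put $a_D\leqdef0$. Choose $j,i\in[D]$ such that $a_j$ is largest and $a_i$ is smallest. Then $d^{-1/2}\le a_j-a_i\le2$.

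\medskip\noindent\emph{Bias.}
Let $s$ be either the barycenter of $\Sd$ or the barycenter of the face $[D]\setminus\{j\}$. Put $p\leqdef(s+\e\mathbf1)/(1+D\e)$ and $t\leqdef\min(h,1)/(4D)$. Define $y$ by
\[
y_l+\e\leqdef\frac{(s_l+\e)\,e^{ta_l}}{\sum_{l'}p_{l'}e^{ta_{l'}}},\qquad l\in[D].
\]
The coordinates of $y$ sum to one. For $l\ne j$, we have $y_l\ge s_l-2t(s_l+\e)\ge1/D-4t\ge0$. Since $p_i\ge1/D$,
\[
\frac{y_j+\e}{s_j+\e}\ge\frac{1}{1-p_i\big(1-e^{-t/\sqrt d}\big)}\ge1+ct.
\]
Thus $y\in\Sd$ and $y_j-s_j\ge ct(s_j+\e)$. This gives $H(s,y)\ge ct$ for the first choice of $s$, and $H^2(s,y)\ge ct\e$ for the second. Moreover, $z(y)-z(s)=t(a_1,\dots,a_d)$, so the weight of $y$ at $s$ is at least $e^{-1/2}>1/2$. We apply Lemma~\ref{lem:lower}(c) with $N=1$. If $h\ge1$, it gives $R_n\ge c$, which suffices. If $h<1$, it gives
\begin{equation}\label{eq:LN.bias}
R_n\gtrsim h^{2\beta}+(\e h)^\beta.
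\end{equation}

\medskip\noindent\emph{Variance.}
Let $\ell\leqdef\log(1+1/(d\e))$. Suppose that the logarithms of the parts of a composition differ by at most $\ell$. Then each part is at least $1/(1+de^\ell)=\e/(1+D\e)$, so the composition equals $x'$ for some $x\in\Sd$. Hence $z(\Sd)$ contains the cube $[-\ell/2,\ell/2]^d$.

Let $z(X)$ be uniform on this cube, and let $Y$ be an independent fair coin. For $z(s)$ in the cube, the weights have the form $e^{-E}$, where the sublevel sets of $E$ are, in the coordinates $z$, ellipsoids centered at $z(s)$. The cube is convex, so $\Phi(\theta t')\le\theta^{d/2}\Phi(t')$ for $\theta\ge1$ and $t'>0$. Also, $\Phi(1)\le C(h/\ell)^d$. By Lemma~\ref{lem:lower}(b) and \eqref{eq:coin},
\begin{equation}\label{eq:LN.var}
R_n\gtrsim\min\Big\{1,\frac{\ell^{\,d}}{nh^d}\Big\}.
\end{equation}

\medskip\noindent\emph{Conclusion.}
Let $\delta\leqdef1/(d+3)$. If $\e\le n^{-\delta}$, then $\ell\gtrsim\log n$. The theorem follows in this case by minimizing over $h$ the sum of $h^{2\beta}$ and the right side of \eqref{eq:LN.var}. If $\e>n^{-\delta}$, we use $\ell\ge\log(1+1/d)$ and the second term of \eqref{eq:LN.bias} to get
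\[
R_n\gtrsim(\e^d/n)^{\beta/(\beta+d)}\ge n^{-\beta(1+\delta d)/(\beta+d)}.
\]
Since $\delta<1/(2\beta+d)$, we have $\beta(1+\delta d)/(\beta+d)<2\beta/(2\beta+d)$. So this bound is stronger than the one claimed.\qed

\end{document}
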